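\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\CID}{C^{\mathrm d}_{\mathrm{ID}}(\mathcal P)}
\newcommand{\CIDF}{C^{\mathrm d}_{\mathrm{IDF}}(\mathcal P)}

\begin{document}
\title{Identification over Poisson ISI Channels:\\ Capacity Bounds by Rounding and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular receiver often needs only to recognize one particular message. This task is modeled by deterministic identification (DI) over the discrete-time Poisson channel with inter-symbol interference. For memory $K=\lfloor n^\kappa\rfloor$, $0\le\kappa<1$, and constant peak and average power constraints, Zhao, Colomer, Boche and Deppe state that the DI capacity lies between $\frac{1-\kappa}{4}$ and $\frac{1+\kappa}{2}$. We give a short, self-contained proof of stronger bounds, based on the pigeonhole principle and second moments. The capacity is at most $\frac12$ for all channel taps, and it equals $\frac12$ when the first non-zero tap stays bounded away from zero. Some condition of this kind is necessary: for each $\kappa>0$ we give taps, depending on $n$, for which the lower bound $\frac{1-\kappa}{4}$ fails. When the dark current is positive, our code attains the capacity for all taps. We also strengthen the same authors' lower bound for identification with feedback.
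\end{abstract}

\section{Introduction}
\label{sec:intro}

In molecular communication (MC), a sender controls the rate at which molecules are released, and a receiver counts those that arrive \cite{farsad}. The usual model for these counts is the discrete-time Poisson channel (DTPC), with peak and average constraints on the release rate \cite{gohari}. A molecule may arrive several slots after its release, which causes inter-symbol interference (ISI).

A receiver that reacts to a single event does not have to decode. It only has to decide whether one message of its choice was sent, which is the identification problem of Ahlswede and Dueck \cite{AD}. For deterministic identification (DI) over the DTPC, the number of messages at block length $n$ grows like $2^{Rn\log n}$. Without ISI, Colomer, Deppe, Boche and Winter proved $R\le\frac12$ \cite{CDBW}. Refining the galaxy codes of \cite{galaxy}, they later attained the rate $\frac12$ on memoryless Gaussian \cite{gauss} and Poisson \cite{bernoulli} channels. Huffmann and Boche obtained the same capacity for Gaussian noise with memory by lattice methods \cite{HB}. With noiseless feedback, the channel noise becomes common randomness, and the number of messages can grow doubly exponentially \cite{ADF}.

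For the DTPC with about $n^\kappa$ ISI taps, Salariseddigh \emph{et al.} \cite{ISI} gave the bounds $\frac{1-\kappa}{4}$ and $\frac32+\kappa$ on the DI capacity. The main theorem of Zhao, Colomer, Boche and Deppe \cite{ZCBD} reads
\begin{equation}\label{eq:old}
\frac{1-\kappa}{4}\le\CID\le\frac{1+\kappa}{2}.
\end{equation}
Its converse follows \cite{CDBW}. It passes from total variation to the Bhattacharyya coefficient, then to Euclidean distance, and then compares volumes of balls. Its lower bound is quoted from \cite{ISI}, where it rests on a sphere packing and a quadratic decoder.

In this work, we prove both directions from first principles. For the converse, we round the output means and count the possible results. For achievability, we attach a short label to each mean vector and keep the most frequent label. Both arguments see the ISI only through the set of possible mean vectors. They give the upper bound $\frac12$ for all taps, and the matching lower bound when the first non-zero tap stays bounded away from zero. To our knowledge, this capacity had not been determined in the presence of ISI.

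The lower bound in \eqref{eq:old} is stated in \cite{ZCBD} with no condition on the taps, and in that generality it is false for every $\kappa>0$. The decoding threshold in \cite{ISI} is proportional to the square of the leading tap, and the rate stated there makes no allowance for this tap decaying with $n$. We determine exactly how fast a decay can be allowed. For positive dark current, which is assumed in \cite{ISI}, we also show that our code attains the capacity for all taps. It therefore reaches the rate $\frac{1-\kappa}{4}$ whenever any code does.

Several ingredients are borrowed. Our rounding grid is uniform in the square-root scale of \cite{CDBW,ZCBD}, and the rounding error is controlled by the standard $\chi^2$ bound \cite{tsybakov}. Decoding with one linear test per scale comes from \cite{galaxy,gauss,bernoulli}. The code in \cite{bernoulli} is assembled from spherical codes in nested orthogonal subspaces, and is then rotated at random and expurgated to fit the input cube. We replace these steps by a single use of the pigeonhole principle, which works inside an arbitrary set of bounded mean vectors. It combines Gilbert's greedy argument \cite{gilbert} with Behrend's choice of a popular sphere \cite{behrend}, in the spirit of metric Ramsey theory \cite{BLMN}. Our feedback code is that of \cite{ADF}, as in \cite{ZCBD}, with a different input in each of its two phases.

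\textit{Outline}: Section~\ref{sec:main} fixes the model and states the results. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Main Results}
\label{sec:main}

We use the model of \cite{ZCBD}. Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\norm{\cdot}$ is the Euclidean norm. Fix a slot duration $T_s>0$, a dark current $\lambda_0\ge0$, power limits $\hat E,\bar E>0$, and $\kappa\in[0,1)$. At block length $n$, the channel $\mathcal P$ has memory $K=\lfloor n^\kappa\rfloor$ and taps $p_0,\dots,p_K\ge0$ with $\sum_kp_k=1$. The taps may depend on $n$. An input $x\in\mathbb R^n$ is \emph{admissible} if
\[
0\le x_t\le\hat E\quad\text{for all }t\in[n],\qquad\text{and}\qquad\sum_{t=1}^nx_t\le n\bar E.
\]
Put $x_t=0$ for $t\notin[n]$. The receiver observes $m=n+K=(1+o(1))n$ independent counts
\[
Y_t\sim\Pois(\mu_t),\qquad \mu_t=\lambda_0+T_s\sum_{k=0}^Kp_kx_{t-k},\qquad t\in[m].
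\]
We write $\mu=\mu(x)$ for the vector of means, $W_\mu$ for the law of $Y$, and $\mathcal M$ for the set of mean vectors of admissible inputs. Since the taps sum to one,
\begin{equation}\label{eq:box}
\mathcal M\subset[0,B]^m,\qquad B=\lambda_0+T_s\hat E.
\end{equation}
We also put $E=\min\{\hat E,\bar E\}$, so that every $x\in[0,E]^n$ is admissible.

\begin{definition}\label{def:DI}
Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. An $(n,N,K,\lambda_1,\lambda_2)$ DI code consists of admissible inputs $u_1,\dots,u_N$ and sets $\mathcal D_1,\dots,\mathcal D_N\subset\mathbb N_0^m$ such that, for all $i$ and all $i'\ne i$,
\[
W_{\mu(u_i)}(\mathcal D_i^c)\le\lambda_1\quad\text{(type I error)},\qquad
W_{\mu(u_{i'})}(\mathcal D_i)\le\lambda_2\quad\text{(type II error)}.
\]
\end{definition}

If $N_n(\lambda_1,\lambda_2)$ is the largest size of such a code, the DI capacity is
\[
\CID=\inf_{\lambda_1,\lambda_2>0}\liminf_{n\to\infty}\frac{\log N_n(\lambda_1,\lambda_2)}{n\log n}.
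\]
Let $p_d$ be the first or the last non-zero tap, whichever is larger, and define its decay exponent by
\[
\gamma=\limsup_{n\to\infty}\frac{\log(1/p_d)}{\log n}\in[0,\infty].
\]
Thus $\gamma=0$ whenever the first non-zero tap stays bounded away from zero. For $\kappa=0$ there are only two taps, so $\gamma=0$ always.

\begin{theorem}\label{thm:main}
For every $\kappa\in[0,1)$, every $\lambda_0\ge0$ and all taps,
\[
\frac12-\gamma\le\CID\le\frac12.
\]
In particular, $\CID=\frac12$ if $\gamma=0$. The upper bound in \eqref{eq:old} always holds, and the lower bound in \eqref{eq:old} holds if $\gamma\le\frac{1+\kappa}{4}$.
\end{theorem}

The next statement, which is not used in the proof of the theorem, shows that the restriction on $\gamma$ comes from the channel.

\begin{proposition}\label{prop:sharp}
Let $\lambda_0>0$.
\begin{enumerate}
\item[(a)] For all taps, the code in the proof of Theorem~\ref{thm:main} attains $\CID$.
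\item[(b)] For every $\kappa\in(0,1)$ and $g\in(0,\frac12]$, there are taps with $\gamma=g$ and $\CID=\frac12-g$. If $g>\frac{1+\kappa}{4}$, they violate the lower bound in \eqref{eq:old}.
\end{enumerate}
\end{proposition}

For completeness, we also treat the second result of \cite{ZCBD}, on deterministic identification with feedback (DIF).

\begin{definition}
An $(n,N,K,\lambda_1,\lambda_2)$ DIF code is defined as in Definition~\ref{def:DI}, except that message $i$ is sent by a rule $x_t=f_i^t(Y_1,\dots,Y_{t-1})$, $t\in[n]$, which always produces an admissible input. Given the past, $Y_t$ has law $\Pois(\mu_t)$.
\end{definition}

The capacity $\CIDF$ is defined like $\CID$, with DIF codes and the rate $\frac1n\log\log N$.

\begin{theorem}\label{thm:feedback}
For every $\kappa\in[0,1)$, every $\lambda_0\ge0$ and all taps,
\[
\CIDF\ge H\big(\Pois(\lambda_0+T_sE)\big).
\]
\end{theorem}

Under the peak constraint alone we have $E=\hat E$. In that setting, the bound in \cite{ZCBD} is the limit of $\frac1{K+1}\sum_kH(\Pois(\lambda_0+p_kT_s\hat E))$. Theorem~\ref{thm:feedback} implies it, because adding an independent Poisson variable cannot decrease entropy.

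\section{Proof of Main Results}
\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}: Converse}
\label{sec:converse}

Let $\delta=1-\lambda_1-\lambda_2$, and define $\eta>0$ by $e^{4m\eta^2}-1=(\delta/3)^2$. Thus $\eta$ is a constant multiple of $m^{-1/2}$. Given $\mu\in\mathcal M$, round each $\mu_t$ up to the nearest number $\nu_t$ of the form $(j\eta)^2$, $j=1,2,\dots$. Then
\[
0\le\nu_t-\mu_t\le(2j-1)\eta^2\le2\eta\sqrt{\nu_t}.
\]
The exponential series gives $\sum_{y\ge0}\frac{(e^{-a}a^y/y!)^2}{e^{-b}b^y/y!}=e^{(a-b)^2/b}$ for $a\ge0$ and $b>0$. Hence, by the Cauchy--Schwarz inequality, every set $\mathcal D$ satisfies
\[
\big|W_\mu(\mathcal D)-W_\nu(\mathcal D)\big|^2
\le\sum_{y}\frac{(W_\mu(y)-W_\nu(y))^2}{W_\nu(y)}
=e^{\sum_t(\mu_t-\nu_t)^2/\nu_t}-1
\le(\delta/3)^2.
\]
If two messages $i\ne i'$ had the same rounded vector $\nu$, the probabilities that they give to $\mathcal D_i$ would differ by at most $2\delta/3$. In a DI code they differ by at least $\delta$. So all messages have different rounded vectors, and by \eqref{eq:box},
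\[
N\le\big(1+\sqrt B/\eta\big)^m=2^{\frac12m\log m+\mathcal O(m)}.
\]
Since $m/n\to1$, we obtain $\CID\le\frac12$.\hfill\qed

\subsection{Proof of Theorem \ref{thm:main}: Achievability}
\label{sec:direct}

Two points at distance $\Delta$ on a sphere of radius $\rho$ are $\Delta^2/(2\rho)$ apart when projected on the radius through either of them. We arrange that any two codewords lie almost on a common sphere, with a radius not much larger than their distance. Its center is the corner of a grid cube that contains both, so the receiver has only one direction to test per grid.

\medskip
\noindent\textit{Code.}
The number of $z\in\mathbb Z^m$ with $\norm z\le2\sqrt m$ is at most
\[
\sum_{z\in\mathbb Z^m}2^{4m-\norm z^2}=\Big(16\sum_{k\in\mathbb Z}2^{-k^2}\Big)^m<48^m.
\]
We can therefore color $\mathbb Z^m$ greedily with $48^m$ colors so that distinct points of the same color are more than $2\sqrt m$ apart.

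Let $q=\log n\ge2$ and $h_\ell=q^{\ell+2}/\sqrt m$ for $\ell\ge0$. Let $L$ be the least positive integer with $h_L>B$, and note that $L=o(\log n)$. Divide each $\mu\in\mathcal M$ by $h_\ell$ with remainder:
\[
\mu=h_\ell\,z_\ell(\mu)+r_\ell(\mu),\qquad z_\ell(\mu)\in\mathbb Z^m,\quad r_\ell(\mu)\in[0,h_\ell)^m.
\]
The \emph{label} of $\mu$ is the list
\[
\Big(\text{color of }z_{\ell-1}(\mu),\ \big\lfloor\norm{r_\ell(\mu)}^2\big\rfloor\Big)_{\ell\in[L]}.
\]
Since $r_\ell(\mu)\in[0,B]^m$, there are at most $\big(48^m(mB^2+1)\big)^L=2^{o(n\log n)}$ labels.

Let $G_n$ be the number of values of $z_0$ on $\mathcal M$, that is, the number of grid cubes of side $h_0$ that meet $\mathcal M$. Pick one point of $\mathcal M$ in each of these cubes, and let $\mathcal C$ consist of the picked points with the most frequent label. Then
\begin{equation}\label{eq:size}
\log|\mathcal C|\ge\log G_n-o(n\log n).
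\end{equation}
The message $\mu\in\mathcal C$ is sent by an admissible input with mean vector $\mu$. Its decoding set is
\[
\mathcal D_\mu=\big\{y:\ |\ip{y-\mu}{r_\ell(\mu)}|<\tau_\ell\text{ for all }\ell\in[L]\big\},\qquad\tau_\ell=q^{2\ell+2}/8.
\]

\noindent\textit{Errors.}
Let $\mu,\mu'\in\mathcal C$ and $Y\sim W_{\mu'}$. The $Y_t$ are independent with variances at most $B$, and $\norm{r_\ell(\mu)}\le h_\ell\sqrt m=q^{\ell+2}$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr\big[\,|\ip{Y-\mu'}{r_\ell(\mu)}|\ge\tau_\ell\,\big]\le Bq^{2\ell+4}/\tau_\ell^2=64Bq^{-2\ell}.
\end{equation}
Taking $\mu'=\mu$ and summing over $\ell$ bounds the type I error by $64B/(q^2-1)$, which tends to zero.

Now let $\mu'\ne\mu$. Then $z_0(\mu)\ne z_0(\mu')$, whereas $z_L(\mu)=z_L(\mu')=0$. Let $\ell\in[L]$ be the first index with $z_\ell(\mu)=z_\ell(\mu')$. The points $z_{\ell-1}(\mu)$ and $z_{\ell-1}(\mu')$ are distinct and have the same color, so
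\[
\norm{\mu-\mu'}\ge2h_{\ell-1}\sqrt m-\norm{r_{\ell-1}(\mu)-r_{\ell-1}(\mu')}\ge h_{\ell-1}\sqrt m=q^{\ell+1}.
\]
Put $r=r_\ell(\mu)$ and $r'=r_\ell(\mu')$. Then $\mu-\mu'=r-r'$, and the equality of the labels gives
\[
2\ip{\mu-\mu'}{r}=\norm{\mu-\mu'}^2+\norm r^2-\norm{r'}^2\ge q^{2\ell+2}-1\ge4\tau_\ell.
\]
Thus $Y\in\mathcal D_\mu$ forces $\ip{Y-\mu'}{r}>\tau_\ell$. By \eqref{eq:cheb}, the type II error is at most $64B/q^2$, which also tends to zero.

\medskip
\noindent\textit{Rate.}
The map $x\mapsto(\mu_{d+1},\dots,\mu_{d+n})$ is affine, with matrix $(T_sp_{d+i-j})_{i,j\in[n]}$, where $p_k=0$ for $k\notin\{0,\dots,K\}$. By the choice of $d$, this matrix is triangular with diagonal entries $T_sp_d$. The image of $[0,E]^n$ therefore has volume $(T_sp_dE)^n$, and it meets at least $(T_sp_dE/h_0)^n$ grid cubes of side $h_0$ in $\mathbb R^n$. Hence
\[
\log G_n\ge n\log\frac{T_sp_dE\sqrt m}{q^2}\ge\Big(\frac12-\frac{\log(1/p_d)}{\log n}-o(1)\Big)n\log n.
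\]
With \eqref{eq:size}, this gives $\CID\ge\frac12-\gamma$ and completes the proof of Theorem~\ref{thm:main}.\hfill\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

(a) All means are at least $\lambda_0$, and the rounding points $(j\eta)^2\ge\lambda_0$ are at least $2\eta\sqrt{\lambda_0}$ apart. While $\mu\in\mathcal M$ stays in one cube of side $h_0$, each $\nu_t$ therefore takes at most $2+h_0/(2\eta\sqrt{\lambda_0})=\mathcal O(\log^2n)$ values. By Section~\ref{sec:converse}, different messages have different rounded vectors, so
\[
\log N_n(\lambda_1,\lambda_2)\le\log G_n+\mathcal O(n\log\log n).
\]
This matches \eqref{eq:size}. Thus $\mathcal C$ attains the capacity, and
\begin{equation}\label{eq:exact}
\CID=\liminf_{n\to\infty}\frac{\log G_n}{n\log n}.
\end{equation}

(b) Fix an integer $s\ge g/\kappa$. For large $n$, let $J=\lfloor n^{g/s}/s\rfloor$, so that $sJ\le K$, and define the taps by
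\[
\sum_kp_k\zeta^k=\Big(\frac{1+\zeta+\dots+\zeta^{J-1}}{J}\Big)^s.
\]
The first and last non-zero taps both equal $J^{-s}=\Theta(n^{-g})$, so $\gamma=g$. Multiplying this polynomial by $(1-\zeta)^s$ gives $J^{-s}(1-\zeta^J)^s$. Hence the $s$-th differences of every sequence $\mu\in\mathcal M$ are at most $2^sT_s\hat EJ^{-s}$ in absolute value. Those of the integer sequence $z_0(\mu)$ are then at most
\[
2^s\big(1+T_s\hat EJ^{-s}/h_0\big)=\mathcal O(n^{1/2-g})
\]
in absolute value. The sequence $z_0(\mu)$ is determined by these differences and by its first $s$ entries, each of which takes $\mathcal O(\sqrt n)$ values. So $\log G_n\le(\frac12-g)m\log n+\mathcal O(m)$. Now \eqref{eq:exact} gives $\CID\le\frac12-g$, and Theorem~\ref{thm:main} gives equality.\hfill\qed

\medskip
The same computation with $s=1$ and $J=K+1$ applies to the flat taps $p_k=\frac1{K+1}$. For $\lambda_0>0$, their capacity is $\max\{\frac12-\kappa,0\}$, which is below $\frac{1-\kappa}{4}$ as soon as $\kappa>\frac13$.

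\subsection{Proof of Theorem \ref{thm:feedback}}

As in \cite{ADF}, the sender first generates common randomness and then transmits a hash of it. Let $H=H(\Pois(\lambda_0+T_sE))$. Fix $\epsilon\in(0,H)$ and an integer $M\ge2$, and put $w=K+\lceil\sqrt n\rceil=o(n)$ and $\theta=2^{-n(H-\epsilon)}$.

In the first $n-w$ slots, the input is the constant $E$. Both parties then know $V=(Y_{K+1},\dots,Y_{n-w})$, which consists of $n-o(n)$ independent $\Pois(\lambda_0+T_sE)$ variables. Let $P$ be its law. By the weak law of large numbers for $-\log P(V)$, there are finite sets $\mathcal T$ with $P(\mathcal T)\to1$ and $P(v)\le\theta$ for all $v\in\mathcal T$.

Let $N=\lfloor e^{1/(M^2\theta)}\rfloor$, and choose all the values $F_i(v)\in[M]$, $i\in[N]$, independently and uniformly. Hoeffding's inequality \cite{hoeffding} states that a sum of independent variables with values in intervals $[0,b_v]$ exceeds its mean by $a>0$ or more with probability at most $e^{-2a^2/\sum_vb_v^2}$. Since $\sum_{v\in\mathcal T}P(v)^2\le\theta$, for $i\ne i'$ we get
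\[
\Pr\Big[\sum_{v\in\mathcal T}P(v)\,\mathbf 1\{F_i(v)=F_{i'}(v)\}>\frac2M\Big]\le e^{-2/(M^2\theta)}\le N^{-2}.
\]
By the union bound, we can fix the functions $F_i$ so that none of these events occurs.

In the last $w$ slots, message $i$ is sent by the constant input $EF_i(V)/M$. Given $V$, the total count $\sum_{t>n-w}Y_t$ is Poisson with mean
\[
c+wT_sE\,F_i(V)/M\le(w+K)B\le2wB.
\]
Here $c$ accounts for the dark current and the first phase, and depends on neither $i$ nor $V$. The $M$ possible means are $wT_sE/M$ apart. By Chebyshev's inequality, choosing the nearest one recovers $F_i(V)$ with error probability $\mathcal O(1/w)$. The receiver accepts $i'$ if the recovered value equals $F_{i'}(V)$.

The type I error is $o(1)$, the type II error is at most $2/M+o(1)$, and $\frac1n\log\log N\to H-\epsilon$. Since $M$ and $\epsilon$ are arbitrary, Theorem~\ref{thm:feedback} follows.\hfill\qed

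\section{Conclusion}
\label{sec:conclusion}

Both bounds on the DI capacity of the DTPC with ISI follow from counting mean vectors at a resolution of about $n^{-1/2}$. For memory $\lfloor n^\kappa\rfloor$ with $\kappa<1$, the capacity never exceeds the memoryless value $\frac12$, and it equals this value if the first non-zero tap stays bounded away from zero. Taps that smooth the input on a growing time scale can lower the capacity, even to zero. Our code is not explicit, and we have not optimized the decay of its error probabilities. We also leave open whether \eqref{eq:exact} holds for all taps without dark current, and we do not prove a converse to Theorem~\ref{thm:feedback}.

\end{document}
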